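# On Evaluating the CYK Recurrence and a Family of Related DP Recurrences in Sublinear Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sublinear memory bound is derived for the dynamic programming recurrences that share the subproblem structure of the Cocke–Younger–Kasami (CYK) algorithm. De Stefani and Gupta showed that every schedule of their computation graphs holds $\Omega(n)$ values at some time, however much it recomputes. We show that $O(n^{2/3})$ words, in addition to the read-only input, suffice to compute the result. We assume $O(\log n)$-bit entries, operations computable in logarithmic space, and associative and commutative aggregation. No distributive law is needed. The algorithm applies the Cook–Mertz procedure to a tiling of the table and takes time $2^{O(n^{2/3}\log n)}$. No other grouping of the intermediate values gives this method a smaller exponent.

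It follows that every language defined by a conjunctive or Boolean grammar is in $\mathrm{DSPACE}((n\log n)^{2/3})$, which answers a question of Okhotin. For one-letter inputs we give a second algorithm, which uses $o(n)$ bits and time $n^{1+o(1)}$. For every $\varepsilon>0$, it yields a language with no Boolean grammar that a multitape Turing machine decides simultaneously in time $O(n^{1+\varepsilon})$ and linear space.

## 1 Introduction

A value that does not fit in fast memory can be moved to slow memory, or it can be discarded and computed again. How much the second option saves is a basic question about the communication requirements of algorithms. It is usually studied through pebble games, in which each memory word holds one intermediate value.

Dynamic Programming (DP) over intervals is a natural test case, since an input of $n$ items generates a table of $\Theta(n^2)$ entries. De Stefani and Gupta [5] found a threshold for this family. With a cache of $M\le cn$ words, for a small constant $c$, and transfers of $B$ words, every schedule executes $\Omega(n^3/(B\sqrt M))$ I/O operations. With $M\ge 2n$, recomputation reduces this to $O(n/B)$. They also show that $n$ pebbles are necessary and sufficient to evaluate the computation graph.

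In this work we ask whether linear memory is required by the recurrence itself or only by its schedules. When the operations obey a distributive law, derivations can be rebalanced, as in the classical recognition of context-free languages in $O(\log^2 n)$ bits [11]. The family of [5] assumes no such law. Without it, the recurrence expresses P-complete problems, and the best general space bound known to us was linear.

**Previous and related work:** Hong and Kung [9] introduced I/O complexity and the use of dominator sets. Block decompositions of the CYK table go back to Valiant [21] and were used for cache efficiency by Cherng and Ladner [2]. The order in which we aggregate split points is that of the systolic algorithm of Guibas, Kung and Thompson [8].

Cook and Mertz [4] showed that trees can be evaluated in much less space than pebbling requires; see also Goldreich [7]. Williams [23] applied their procedure to blocks of a Turing machine computation. He simulated time $t$ in space $O(\sqrt{t\log t})$, improving on [10]. Our first algorithm follows his strategy. His theorem alone gives nothing sublinear here, because filling the table takes $\Omega(n^2)$ time. Algorithms that reuse occupied memory have also been given for edit distance and related grid recurrences [3].

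Conjunctive and Boolean grammars [12, 13] extend context-free grammars with intersection and with all Boolean operations, respectively. They are parsed by the CYK recurrence and can define P-complete languages [15]. Their languages lie in $\mathrm{DSPACE}(n)$ [13]. Okhotin's list of open problems [14], revisited in [16], includes the following two, for which we know of no earlier solution.

1. Are all languages of Boolean grammars in $\mathrm{DSPACE}(n^{1-\varepsilon})$ for some $\varepsilon>0$?
2. Is there a language, recognized deterministically in linear space and time $O(n^2)$, that has no Boolean grammar?

Okhotin and Reitwießner [17] parse one-letter inputs in almost linear time by online convolution [6], keeping the whole table. Our second algorithm combines their approach with Valiant's depth reduction [22].

**Summary of results:**

- Theorem 4 evaluates any recurrence of the family with $b$-bit entries in $O(b^{1/3}(n\log nb)^{2/3}+b)$ bits, plus the space of one elementary operation. The running time is superpolynomial. Corollary 5 gives the consequences for I/O.
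- Theorem 8 answers the first question positively, with space $O((n\log n)^{2/3})$.
- Theorems 11 and 12 answer the second question positively for multitape Turing machines, with time $O(n^{1+\varepsilon})$. We do not obtain the corresponding statement for one-tape machines running in time $O(n^2)$.
- Theorem 7 shows that the exponent $2/3$ is optimal for decompositions of the computation graph by dominator sets. Theorem 13 shows that a smaller exponent for one fixed grammar would beat the square-root space bound for a class of hypercube circuits. Neither is an unconditional lower bound for arbitrary algorithms.

## 2 Preliminaries

We index subproblems by pairs $0\le i<j\le n$, where $n\ge2$, and call $j-i$ the *span*. The recurrences considered are

$$
S(i,i+1)=\mathrm{INIT}(i),\qquad
S(i,j)=\mathrm{FINISH}_{i,j}\Big(\bigoplus_{i<k<j}\mathrm{COMBINE}_{i,k,j}\big(S(i,k),S(k,j)\big)\Big)\quad (j-i\ge 2). \tag{1}
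$$

The output is $S(0,n)$. The prototype algorithm of [5] is the case in which FINISH is the identity. We make two assumptions.

- **(A1)** All values are $b$-bit strings. The aggregation $\oplus$ is associative and commutative and has a given neutral element.
- **(A2)** Each of the four operations can be computed on arbitrary arguments in $\sigma$ bits of work space, given its indices and read-only access to the input.

**Computational Directed Acyclic Graphs:** The family $\mathcal G(n)$ of [5] represents (1) as follows. Each subproblem has an *$R$-vertex* $v_{i,j}$, and those of span 1 are the inputs. Every other $v_{i,j}$ is the root of a binary tree of arbitrary shape, directed towards the root. The tree has one leaf for each split point $k$, with predecessors $v_{i,k}$ and $v_{k,j}$.

A set $D$ of vertices of such a graph (CDAG) *dominates* a set $U$ if every path from an input to $U$ meets $D$. In our indexing, the dominator lemma of [5] reads as follows.

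**Lemma 1 ([5]).** *Let $G\in\mathcal G(n)$ and let $A$ be a set of $R$-vertices, each of span at least $\ell$. Every set dominating $A$ has at least $\min\{|A|,\ell-1\}$ vertices.*

**Memory model:** Space is the number of work bits of a deterministic multitape Turing machine with read-only input. For I/O statements we use the model of [1], with a cache of $M$ words and transfers of $B$ words. Words have $\Theta(\log n)$ bits, and any computation on the bits in the cache is allowed. Logarithms are binary.

## 3 CDAG construction

We build a coarser CDAG $H_m$ whose vertices hold $m\times m$ arrays. An array of table entries depends on whole rows and columns of the table. We nevertheless need constant in-degree and depth $O(n/m)$.

Fix $m\ge1$ and let $K=\lceil (n+1)/m\rceil$. For $0\le p<K$, let $I_p=\{pm,\dots,pm+m-1\}\cap\{0,\dots,n\}$. There are two kinds of vertices.

- For $p\le q$, the *tile* $X_{p,q}$ holds all $S(i,j)$ with $i\in I_p$, $j\in I_q$ and $i<j$.
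- For $p<q$ and $0\le r<q-p$, the *accumulator* $Y_{p,q,r}$ holds, for each $i\in I_p$ and $j\in I_q$, the value

$$
\bigoplus_{\substack{p<u<q\\ \max\{u-p,\,q-u\}\le r}}\ \bigoplus_{k\in I_u}\mathrm{COMBINE}_{i,k,j}\big(S(i,k),S(k,j)\big).
$$

The vertices $X_{p,p}$ and $Y_{p,q,0}$ have no predecessors. For $r\ge1$, the predecessors of $Y_{p,q,r}$ are $Y_{p,q,r-1}$ and the tiles $X_{p,u},X_{u,q}$ with $p<u<q$ and $\max\{u-p,q-u\}=r$. For $p<q$, the predecessors of $X_{p,q}$ are $Y_{p,q,q-p-1}$, $X_{p,p}$ and $X_{q,q}$. The output $S(0,n)$ belongs to $X_{0,K-1}$.

**Lemma 2.** *The graph $H_m$ has in-degree at most 5, and its paths have fewer than $2K$ edges. Under (A1) and (A2), the value of each vertex can be computed from the values of its predecessors and the input in $O(m^2b+\sigma+\log n)$ bits. The procedure halts within this space even when given arbitrary arrays as operands.*

*Proof.* At most two indices $u$ satisfy $\max\{u-p,q-u\}=r$, which bounds the in-degree. Give $X_{p,q}$ rank $2(q-p)$ and $Y_{p,q,r}$ rank $2r+1$. Every edge increases the rank, and all ranks are below $2K$.

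The tile $X_{p,p}$ is computed directly from (1). The array $Y_{p,q,0}$ consists of neutral elements. The array $Y_{p,q,r}$ is obtained by aggregating the new terms into $Y_{p,q,r-1}$.

To compute $X_{p,q}$ for $p<q$, visit its entries by increasing span. An entry of span 1 is given by INIT. For any other entry $(i,j)$, the array $Y_{p,q,q-p-1}$ accounts for all split points outside $I_p\cup I_q$. There are two remaining cases.

- If $k\in I_p$, then $S(i,k)$ is in $X_{p,p}$ and $S(k,j)$ is an earlier entry of $X_{p,q}$.
- If $k\in I_q$, then $S(i,k)$ is an earlier entry of $X_{p,q}$ and $S(k,j)$ is in $X_{q,q}$.

By (A1), aggregating these terms and applying FINISH gives $S(i,j)$. Each procedure stores $O(1)$ arrays and indices, and its loop bounds do not depend on the operands. ∎

## 4 Space analysis for computations of the recurrence

### 4.1 Evaluation in shared registers

A recursive evaluation of $H_m$ would keep an array at each level, for a total of $\Theta(nm)$ values. The next lemma lets all levels share six arrays. It is the Cook–Mertz procedure [4], in the form used in [7, 23]. We include the proof because our graph and its functions are given implicitly.

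**Lemma 3.** *Let $H$ be a CDAG with in-degree at most 5, paths of at most $h\ge1$ edges, $\beta$-bit values and $O(\log n)$-bit vertex names. Suppose that the predecessors of a vertex, and its function on arbitrary operands, are computable in $\sigma'$ bits. Then the value of any vertex is computable in $O(\beta+\sigma'+h\log(n\beta))$ bits.*

*Proof.* Let $e=\lceil\log(10\beta)\rceil$ and $c=\lceil\beta/e\rceil$. Let $\mathbb F$ be the field with $2^{2e}$ elements, which can be constructed by exhaustive search in $O(e)$ bits. Identify the $e$-bit strings with a subset $\Lambda\subset\mathbb F$. After padding, each value is a vector in $\Lambda^c$.

A vertex $v$ with predecessors $u_1,\dots,u_d$ then has a function $f_v:\Lambda^{dc}\to\Lambda^c$, which ignores the padding bits of its operands. Extend it to $\mathbb F^{dc}$ by

$$
P_v(z)=\sum_{a\in\Lambda^{dc}}f_v(a)\prod_{t=1}^{dc}\ \prod_{\lambda\in\Lambda\setminus\{a_t\}}\frac{z_t-\lambda}{a_t-\lambda}.
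$$

By enumerating $a$, we can evaluate $P_v$ in $O(\beta+\sigma')$ bits. Each coordinate of $P_v$ has degree at most $5\beta(2^e-1)<|\mathbb F|-1$.

For $0<j<|\mathbb F|-1$ we have $\sum_{\omega\ne0}\omega^j=0$. We also have $\sum_{\omega\neq0}1=1$, since the characteristic is 2. Expanding in powers of $\omega$ gives, for all $\tau,a\in\mathbb F^{dc}$,

$$
\sum_{\omega\in\mathbb F\setminus\{0\}}P_v(\omega\tau+a)=P_v(a). \tag{2}
$$

Keep six global registers, each holding a vector in $\mathbb F^c$. The procedure $\mathrm{ADD}(v,Q)$ takes a vertex and the name of a register. Let $Q_1,\dots,Q_d$ be the first $d$ registers other than $Q$. For each $\omega\neq0$, the procedure executes three steps.

1. For $t=1,\dots,d$, multiply $Q_t$ by $\omega$ and call $\mathrm{ADD}(u_t,Q_t)$.
2. Add $P_v(Q_1,\dots,Q_d)$ to $Q$.
3. For $t=1,\dots,d$, call $\mathrm{ADD}(u_t,Q_t)$ and divide $Q_t$ by $\omega$.

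We claim that, whatever the registers contain, $\mathrm{ADD}(v,Q)$ adds the value of $v$ to $Q$ and restores every other register. We use induction along a topological order. Let $\tau$ be the initial content of $Q_1,\dots,Q_d$, and let $a$ list the values of $u_1,\dots,u_d$.

After Step 1 these registers contain $\omega\tau+a$, and the others are unchanged. Step 3 restores $\tau$, because $a+a=0$. By (2), the total added to $Q$ is $P_v(a)=f_v(a)$. This argument includes the case $d=0$, in which $P_v$ is constant.

A call on zero registers therefore computes the required value. The registers occupy $O(\beta)$ bits. Each of the at most $h+1$ pending calls stores a vertex name, a register name, $\omega$ and its position in the procedure, which takes $O(\log(n\beta))$ bits. The work space of Step 2 is released before the next recursive call. ∎

### 4.2 Space and I/O upper bounds

**Theorem 4.** *Under (A1) and (A2), the output of recurrence (1) can be computed with*

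$$
O\big(b^{1/3}(n\log nb)^{2/3}+b+\sigma\big)
$$

*bits of work space.*

*Proof.* Apply Lemma 3 to $H_m$ with $\beta=m^2b$ and $h=2K$. By Lemma 2, for $m\le n$ the space is

$$
O\Big(m^2b+\sigma+\frac nm\log nb\Big).
$$

If $b\le n\log nb$, take $m=\lfloor((n\log nb)/b)^{1/3}\rfloor$. Otherwise take $m=1$, which gives $O(b+\sigma)$. ∎

**Corollary 5.** *Suppose that (A1) and (A2) hold with $b,\sigma=O(\log n)$, and that the input has $O(n)$ words. Then (1) can be evaluated in time $2^{O(n^{2/3}\log n)}$ in each of the following ways.*

1. *With a cache of $O(n^{2/3}+B)$ words, writing only the output to slow memory.*
2. *With $O(1+n/B)$ I/O operations and a cache of $W+O(n^{2/3}+B)$ words, if one scan can pack the input into $W$ words.*

*Proof.* The work space in Theorem 4 is $O(n^{2/3})$ words, and we keep it in the cache. The input is either reread when needed or loaded once. The time is bounded by the number of configurations. ∎

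For strings over a fixed alphabet we have $W=O(n/\log n)$. If $B\le n/\log n$, a single scan thus suffices with a cache of $M=O(n/\log n)$ words. At that cache size, every schedule of a CDAG in $\mathcal G(n)$ needs $\Omega(n^3/(B\sqrt M))$ I/O operations [5]. That bound does not apply to our algorithm, whose registers hold sums of values from many levels of the recursion.

### 4.3 On the tightness of the bound

One could apply Lemma 3 to other groups of values, possibly overlapping or irregular in shape. The following definition covers such choices.

**Definition 6.** An *$(s,h)$-decomposition* of $G\in\mathcal G(n)$ is a directed acyclic graph with paths of at most $h$ edges, whose nodes are labelled by sets of vertices of $G$ subject to three conditions.

- Labels of sources contain only inputs of $G$.
- For every other node, the union of the labels of its predecessors has at most $s$ vertices and dominates its own label.
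- Some label contains the output of $G$.

Choose the aggregation trees to follow the order of Section 3, and add sources for the inputs that the tiles read. Then $H_m$ is an $(O(m^2),O(n/m))$-decomposition. In general, the method of Lemma 3 pays for $s$ values in registers and for $h$ pending calls.

**Theorem 7.** *Let $n\ge25$ and $G\in\mathcal G(n)$. Every $(s,h)$-decomposition of $G$ has $s\ge n/4$ or $h\ge n/(8\sqrt s)$. In particular, $s+h=\Omega(n^{2/3})$.*

*Proof.* Define the *level* of a vertex $u$ of $G$ as the largest span of an $R$-vertex from which $u$ is reachable, counting $u$ itself. Levels do not decrease along edges. Inputs have level 1 and the output has level $n$.

Assume $s<n/4$ and put $t=\lfloor\sqrt s\rfloor+1$. Consider a node whose label contains a vertex $u$ of level $\ell\ge n/2$. This node is not a source. Let $D$ be the union of the labels of its predecessors. We claim that $D$ contains a vertex of level at least $\ell-2t$.

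Choose $v_{i,j}$ of span $\ell$ from which $u$ is reachable, and let

$$
A=\{v_{i+x,\,j-y}:0\le x,y<t\}.
$$

Every member of $A$ has a path to $u$, and all vertices on that path have level at least $\ell-2t+2$. If the claim fails, these paths avoid $D$. Since $D$ dominates $u$, it must then dominate $A$. Lemma 1 gives $|D|\ge\min\{t^2,\ell-2t+1\}$. But $t^2>s$, and

$$
\ell-2t+1>n/2-\sqrt n-1\ge n/4>s.
$$

This contradicts $|D|\le s$.

Start at a label containing the output and apply the claim repeatedly. We move to a predecessor at least $n/(4t)\ge n/(8\sqrt s)$ times before the level falls below $n/2$. ∎

## 5 Space analysis for the CYK algorithm on Boolean grammars

We first apply Theorem 4 to Boolean grammars. We then treat one-letter inputs by a different method, which saves less space but is fast enough to answer the second question.

### 5.1 Background on Boolean grammars

A rule of a Boolean grammar has the form

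$$
A\to\alpha_1\,\&\cdots\&\,\alpha_p\,\&\,\neg\gamma_1\,\&\cdots\&\,\neg\gamma_q,
$$

where the $\alpha_i$ and $\gamma_j$ are strings of variables and terminals. It says that $A$ generates every string that matches all $\alpha_i$ and no $\gamma_j$. Grammars without negation are called conjunctive.

We use the binary normal form theorem of [13] in the following form. Every Boolean grammar is equivalent to one with variable set $V$ for which there is a function $F:2^{V\times V}\to2^V$ with this property: the set $S(w)$ of variables generating a string $w$ of length at least 2 satisfies

$$
S(w)=F\Big(\bigcup_{w=uv,\ |u|,|v|\ge1}S(u)\times S(v)\Big). \tag{3}
$$

A nonempty string $w$ is in the language exactly when $S(w)$ contains the start variable. Below, the grammar is fixed and constants may depend on it.

### 5.2 Space upper bound

**Theorem 8.** *Every language defined by a conjunctive or Boolean grammar is in $\mathrm{DSPACE}((n\log n)^{2/3})$.*

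*Proof.* Equation (3) is an instance of (1). COMBINE is the Cartesian product, $\oplus$ is union, and FINISH is $F$. Apply Theorem 4 with $b=|V|^2$ and $\sigma=O(\log n)$. ∎

**Corollary 9.** *Suppose that every language in $\mathrm{DSPACE}(n)$ reduces to $L$ in logarithmic space with linear output length. Then $L$ has no Boolean grammar.*

*Proof.* Otherwise, run the algorithm of Theorem 8 on the output of the reduction, regenerating its symbols when needed. This puts $\mathrm{DSPACE}(n)$ inside $\mathrm{DSPACE}((n\log n)^{2/3})$, contrary to the space hierarchy theorem. ∎

For example, consider the regular expressions over $\{0,1\}$ that do not denote $\{0,1\}^*$. They form a language that is complete for $\mathrm{NSPACE}(n)$ under these reductions [19, 20]. This context-sensitive language therefore has no Boolean grammar. The bare existence of a linear-space language with no Boolean grammar can also be deduced by combining [17] and [23] on one-letter inputs.

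### 5.3 Recomputation in almost linear time

On input $a^n$, an entry of the table depends only on its length. Write $S_\ell=S(a^\ell)$ for $\ell\ge1$, and set $S_0=\emptyset$. The table takes $|V|n$ bits. A single linear-space machine cannot store it for every grammar, which obstructs a direct diagonalization. We show how to store only a vanishing fraction of this amount and recompute the rest quickly.

Let $m\ge2$ be a power of two, and now let $I_t=\{tm,\dots,tm+m-1\}$. *Block $t$* is the array $(S_\ell)_{\ell\in I_t}$. For $t\ge1$, a *pair of $t$* is a pair $(p,q)$ with $0\le p,q<t$ and $p+q\in\{t-1,t\}$. Define

$$
Z_t(p,q)=\{(k+k',C,C') : k\in I_p,\ k'\in I_q,\ k+k'\in I_t,\ C\in S_k,\ C'\in S_{k'}\}.
$$

Let $Z_t$ be the union of these sets over the pairs of $t$. It records all contributions to (3) in block $t$ whose two factors lie in earlier blocks. Each such set of triples is represented by a vector of $|V|^2m$ bits.

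**Lemma 10 (proof in Appendix A).** *Each of the following takes time $m(\log m)^{O(1)}$ and $O(m)$ bits:*

1. *computing $Z_t(p,q)$ from blocks $p$ and $q$;*
2. *computing block $t\ge1$ from $Z_t$ and block 0;*
3. *computing block 0.*

**Theorem 11.** *For every Boolean grammar, a deterministic multitape Turing machine decides membership of $a^n$ simultaneously in time $n^{1+o(1)}$ and space*

$$
O\Big(\frac{n(\log\log\log n)^2}{\log\log n}\Big).
$$

*The number of tapes does not depend on the grammar.*

*Proof.* Assume that $n$ is large. Put $\kappa=\lfloor\frac12\log\log n\rfloor$, $K=2^\kappa$ and $r=\lceil\log\kappa\rceil$. Choose $m$ so that $Km$ is the least power of two above $n$. The number of possible triples in blocks $0,\dots,K-1$ is $N=|V|^2Km=\Theta(n)$.

*What is stored.* For $p<t<K$, let $\lambda(p,t)\in\{0,\dots,\kappa-1\}$ be the highest bit position in which $p$ and $t$ differ. Fix a set $\Pi$ of $r$ bit positions. Call a pair $(p,q)$ of $t$ *cut* if $\lambda(p,t)\in\Pi$ or $\lambda(q,t)\in\Pi$. We store block 0 and the sets

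$$
E_t=Z_t\setminus\bigcup_{(p,q)\text{ uncut}}Z_t(p,q),\qquad 1\le t<K.
$$

For each triple in $Z_t$, fix one pair that produces it. The triple can belong to $E_t$ only if that pair is cut. For a uniformly random $\Pi$, this has probability at most $\delta=2r/\kappa$. Hence some $\Pi$ satisfies

$$
\sum_t|E_t|\le\delta N. \tag{4}
$$

Number the possible triples from 1 to $N$, in order of their first coordinate. Store $\bigcup_tE_t$ as the list of gaps between consecutive members, using at most $2\log g+1$ bits for a gap $g$. By concavity, a list of $x$ members takes at most $x(2\log(N/x)+1)$ bits. For $x\le\delta N$ this is

$$
O(\delta N\log(1/\delta))=O(n\log^2\kappa/\kappa).
$$

*What is recomputed.* Once $E_1,\dots,E_t$ are stored, the following procedure $\mathrm{REBUILD}(t)$ returns block $t$.

1. If $t=0$, return the stored block.
2. Initialize a set $Z$ to $E_t$.
3. For each uncut pair $(p,q)$ of $t$, call $\mathrm{REBUILD}(p)$ and $\mathrm{REBUILD}(q)$, add $Z_t(p,q)$ to $Z$, and discard the two returned blocks.
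4. Now $Z=Z_t$. Compute block $t$ by Lemma 10.

We bound the recursion depth by Valiant's argument [22]. Let $\rho(t)$ be the number obtained by deleting from $t$ the bits in the positions $\Pi$. If $p<t$ and $\lambda(p,t)\notin\Pi$, the highest differing bit survives, so $\rho(p)<\rho(t)$. Thus $\rho$ decreases in every recursive call, and at most $K/2^r\le K/\kappa$ calls are pending at once. Each holds $O(m)$ bits, for a total of $O(n/\kappa)$.

*The complete algorithm.* Compute block 0, and try the sets $\Pi$ one at a time. For $t=1,\dots,K-1$, go through all pairs $(p,q)$ of $t$ and rebuild blocks $p$ and $q$. This uses only $E_1,\dots,E_{t-1}$. Accumulate both $Z_t$ and the union over the uncut pairs, and append their difference $E_t$ to the list.

If the list would exceed $\delta N$ members, erase it and try the next $\Pi$. By (4), some trial finishes. Then rebuild the block containing $n$ and inspect $S_n$. Every trial uses $O(n\log^2\kappa/\kappa)$ bits, as claimed.

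There are at most $K$ trials, each with fewer than $K$ stages. A stage or a call makes at most $4K$ further calls, and the depth is at most $K$. The total number of calls is therefore $K^{O(K)}$, which is $n^{o(1)}$ because $K\le\sqrt{\log n}$. Apart from its recursive calls, a call scans the list and performs $O(K)$ operations of Lemma 10. This takes time $n(\log n)^{O(1)}$.

Finally, the recursion stack occupies one tape, and the bit vectors for different variables are stored as tracks. The grammar thus affects only the states and the tape alphabet. ∎

**Theorem 12.** *For every $\varepsilon>0$ there is a language $L\subseteq\{a\}^*$ that has no Boolean grammar and is decided by a deterministic multitape Turing machine simultaneously in time $O(n^{1+\varepsilon})$ and space $O(n)$.*

*Proof.* We may take $\varepsilon$ rational. Let $\mathcal M_0,\mathcal M_1,\dots$ be a standard enumeration of the machines with the number of tapes used in Theorem 11.

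On input $a^n$ with $n\ge1$, let $i$ be the exponent of 2 in $n$. Simulate $\mathcal M_i$ on $a^n$ tape for tape, encoding its symbols in binary. Stop if the simulation uses more than $n^{1+\varepsilon}$ steps or $n$ work cells. Accept exactly when the simulation finishes and $\mathcal M_i$ rejects. This defines a language $L$ within the stated resources.

Suppose that $L$ has a Boolean grammar. By Theorem 11, some $\mathcal M_i$ decides $L$ in time $n^{1+o(1)}$ and space $o(n)$. For this fixed $i$, simulation increases both resources by only a constant factor. The simulation therefore finishes for all large $n$ in which 2 has exponent $i$. On those inputs $\mathcal M_i$ disagrees with $L$, a contradiction. ∎

### 5.4 On the tightness of the bound

Theorem 7 concerns one method. We now show what any improvement of the exponent in Theorem 8 would imply.

Let $s=4^\mu$. A *hypercube program of size $s$* defines functions $z_1,\dots,z_s:\mathbb F_2^{2\mu}\to\{0,1\}$. For $g\le2\mu$, the value $z_g(p)$ is the $g$-th bit of $p$. For each $g>2\mu$, the program lists indices $g_1,g_2<g$ and vectors $e_1,e_2$, and sets

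$$
z_g(p)=\mathrm{NOR}\big(z_{g_1}(p+e_1),\,z_{g_2}(p+e_2)\big).
$$

Its output is $z_s(0)$. The program describes a circuit with $s^2$ gates and depth at most $s$. Both depth-first evaluation and the simulation of [23] use space $s^{1+o(1)}$. We know of no method with a smaller exponent.

**Theorem 13.** *There is a fixed Boolean grammar with the following property. If its language is in $\mathrm{DSPACE}(n^{2/3-\varepsilon})$ for some $0<\varepsilon<2/3$, then hypercube programs of size $s$ can be evaluated in $O(s^{1-\varepsilon})$ bits.*

*Proof.* We use a two-sided variant of the encoding of NOR circuits in [15]. Write $p=(x,y)$ with $x,y\in\mathbb F_2^\mu$, and similarly $e_d=(e_d',e_d'')$. Create left nodes $(g,x)$, right nodes $(g,y)$, and one sink on each side. A node may have a first and a second successor, as follows.

- For $g>2\mu$, the $d$-th successor of the left node $(g,x)$ is $(g_d,x+e_d')$. That of the right node $(g,y)$ is $(g_d,y+e_d'')$.
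- For $g\le\mu$, the left node $(g,x)$ has the sink as first successor if $x_g=0$, and otherwise has none. Every right node $(g,y)$ has the sink as first successor. There are no second successors.
- For $\mu<g\le2\mu$, exchange the two sides and use the bit $y_{g-\mu}$.
- The sinks have no successors.

Give the nodes distinct binary names of a common length $O(\log s)$. A node named $u$ with successors named $u_1,u_2$ has the record

$$
\#\,u^{\mathrm{rev}}\bullet u_1\,|\,u_2\,;
$$

where a missing successor is written as the empty string. List the left records by decreasing $g$, with the sink last. Append the mirror image of the corresponding list of right records, written in a disjoint copy of the alphabet. For a left node $\alpha$ and a right node $\alpha'$, let $w[\alpha,\alpha']$ be the substring from the $\bullet$ of $\alpha$ to that of $\alpha'$, both included.

Consider the context-free languages

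$$
J_1=\{\bullet\,u\,|\,v\,\#\,u^{\mathrm{rev}}\},\qquad
J_2=\{\bullet\,u'\,|\,u\,;v\,\#\,u^{\mathrm{rev}}\},
$$

where $u\in\{0,1\}^+$, $u'\in\{0,1\}^*$, and $v$ is any string over the left alphabet. Let $J_1',J_2'$ be their mirror images over the right alphabet. To Chomsky normal form grammars for these four languages, add a start variable $T$ with the rule

$$
T\to\neg(J_1TJ_1')\ \&\ \neg(J_2TJ_2').
$$

This determines the language of $T$ by induction on length.

The string $w[\alpha,\alpha']$ has a prefix in $J_d$ and a suffix in $J_d'$ exactly when both nodes have a $d$-th successor. In that case the prefix and suffix are unique, and removing them leaves the substring of the two successors. Thus $T$ generates the substring of the two sinks. Induction on $g$ then shows that $T$ generates $w[(g,x),(g,y)]$ exactly when $z_g(x,y)=1$.

The string $w[(s,0),(s,0)]$ has length $O(s^{3/2}\log s)$ and is computable from the program in logarithmic space. The assumed algorithm decides its membership in space $O((s^{3/2}\log s)^{2/3-\varepsilon})=O(s^{1-\varepsilon})$. ∎

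## 6 Conclusion

Every schedule of the CYK graph needs linear memory, yet the recurrence can be evaluated in $O(n^{2/3})$ words when its entries and operations take logarithmic space. Its pebbling number therefore overestimates its space complexity by a polynomial factor, even without a distributive law. For Boolean grammars on one-letter inputs, choosing what to store according to the data gives sublinear space in almost linear time.

The running time of the general algorithm remains the main limitation. It is open whether Boolean grammars over arbitrary alphabets can be parsed in polynomial time and linear space simultaneously. It is also open whether the exponent $2/3$ can be lowered by a method outside Definition 6.

## Appendix A. Proof of Lemma 10

We first compute the Boolean convolution of two vectors of length $\ell$ in time $O(\ell\log^6\ell)$ and $O(\ell)$ bits. Cut each vector into $O(\log^3\ell)$ pieces of length $\lceil\ell/\log^3\ell\rceil$. After each bit is padded with $O(\log\ell)$ zeros, the convolution of two pieces is one multiplication of integers with $O(\ell/\log^2\ell)$ bits. By [18], this takes $O(\ell)$ time, and hence $O(\ell)$ space. Process the pairs of pieces one at a time, and OR each result into the output.

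Part 1 consists of $|V|^2$ such convolutions.

For Part 2 we use online convolution [6, 17]. For each $\ell\in I_t$, initialize $P_\ell=\{(C,C'):(\ell,C,C')\in Z_t\}$. Process an interval $J\subseteq I_t$ recursively, starting with $J=I_t$. If $J=\{\ell\}$, set $S_\ell=F(P_\ell)$. Otherwise split $J$ into a lower half $J'$ and an upper half $J''$, and proceed as follows.

1. Process $J'$.
2. For all $k\in J'$ and $\ell\in J''$, add $S_k\times S_{\ell-k}$ and $S_{\ell-k}\times S_k$ to $P_\ell$.
3. Process $J''$.

In Step 2 we have $0<\ell-k<|J|\le m$. The step therefore consists of $O(1)$ convolutions of length at most $|J|$ with a prefix of block 0.

Every split of $a^\ell$ not covered by $Z_t$ has a factor of length $k\in I_t$ with $k<\ell$. It is treated in the call that separates $k$ from $\ell$, after $S_k$ is set and before $S_\ell$ is set. Hence the block satisfies (3). Each call scans only its own interval and a prefix of block 0 of the same length. There are $O(\log m)$ levels and the convolution space is reused, which gives the stated bounds.

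For Part 3, start from $S_0$ and $S_1$. For $m'=2,4,\dots,m/2$, apply Parts 1 and 2 with block length $m'$, $t=1$ and the single pair $(0,0)$. Each application doubles the known prefix. ∎
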